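\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hb}{\widehat{\mathbf{b}}}
\newcommand{\ha}{\widehat{\mathbf{a}}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\BK}{B_{\rm KLL}}

\begin{document}

\title{A Short Comparison Proof of Lasso Recovery\\ for Identifying Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
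\maketitle

\begin{abstract}
The IDENT method of Kang, Liao and Liu uses Lasso to select candidate terms of an unknown partial differential equation (PDE). Their recovery theorem makes three assertions under an incoherence condition: no wrong term is selected, the coefficient error is bounded, and every sufficiently strong term is found.

We give a short proof based on one comparison. Replacing the contribution of the wrong terms by its orthogonal projection onto the span of the true terms strictly lowers the Lasso energy. The proof needs no auxiliary minimization problem, subdifferential, dual certificate or inverse Gram matrix, and it quotes no earlier result. The hypotheses, the balancing parameter and the first assertion are those of the original theorem. For a general feature matrix, the constant printed in the other two assertions is incorrect when the noise is small. We prove both assertions with a corrected constant, find the optimal one, and recover the printed constant above an explicit noise threshold. On fine grids, the printed constant admits counterexamples at every positive noise level below this threshold.
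\end{abstract}

\section{Introduction}

A common way to learn a differential equation from data is to evaluate a dictionary of candidate terms on a grid, and to look for a few terms whose combination matches the time derivative. This leads to a linear system
\[
\hF\ba\approx\hb ,
\]
in which the support of $\ba$ gives the form of the equation. The question of recovery is whether this support can be computed in spite of the errors in $\hF$ and $\hb$.

Sparse regression was applied to dynamical systems by Brunton et al.\ in \cite{BPK}, and to PDEs by Schaeffer in \cite{Schaeffer}. In \cite{KLL}, Kang, Liao and Liu introduced IDENT, where Lasso \cite{Tibshirani} proposes candidate terms and numerical time evolution chooses among them. Their main theoretical result, \cite[Theorem 1]{KLL}, is a recovery guarantee for the Lasso step in terms of the mutual coherence of \cite{DH}. In \cite{HSHKM}, He et al.\ developed an asymptotic theory for noisy trajectories. Later developments are surveyed in \cite{Review}.

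Support recovery for Lasso is usually proved by solving the problem on the true support and then certifying that this solution solves the full problem. This is the approach of Fuchs \cite{Fuchs}, Tropp \cite{Tropp06,Tropp09} and Wainwright \cite{Wainwright}, and it is followed in \cite{KLL}. In \cite{GB}, van de Geer and B\"uhlmann started instead from an arbitrary minimizer, and eliminated the active variables from its optimality system. For noiseless basis pursuit, Tropp \cite{Tropp04} gave a more direct argument: rewriting a competing representation in terms of the true columns decreases its $L^1$ norm.

In this paper, we carry this last idea over to the noisy and weighted problem, where a competitor need not lie in the span of the true columns. We project it onto this span, and check that the penalty saved exceeds the possible loss in the fit. Our contributions are:
\begin{enumerate}
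\item a self-contained proof of the recovery theorem, consisting of one comparison and a two-line lemma which is used twice;
\item a correction of the constant in parts 2) and 3) of \cite[Theorem 1]{KLL}, together with the optimal constant and the range of noise in which the printed one is valid;
\item the observation that the incoherence hypothesis cannot hold for a dictionary containing both $1$ and $u^2$, and a weaker hypothesis under which our proof is unchanged.
\end{enumerate}

Section \ref{sec:main} contains the theorem, the idea of its proof and a comparison with earlier arguments. Section \ref{sec:sharp} treats the optimal constant and the choice of dictionary, and Section \ref{sec:end} concludes. The complete proof of the recovery theorem is Appendix \ref{A:proof}, which does not depend on Section \ref{sec:sharp}. Optimality is proved in Appendix \ref{A:sharp}. All references to \cite{KLL} are to the arXiv version of April 2019.

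\section{Lasso recovery by comparison with a projection}\label{sec:main}

We fix notations in subsection \ref{ssec:notation} and describe the problem in subsection \ref{ssec:setup}. The theorem is stated in subsection \ref{ssec:thm}, and its proof is discussed in subsection \ref{ssec:idea}.

\subsection{Notations}\label{ssec:notation}

Vectors are written in bold, $\|\cdot\|_p$ is the usual vector norm, and $\supp(\ba)=\{j: a_j\ne0\}$. The grid has $N$ points and spacings $\Delta x,\Delta t$, and we abbreviate $h=\Delta x\Delta t$. For grid functions $\bff,\bg\in\mathbb{R}^N$, put
\[
\langle\bff,\bg\rangle=h\sum_{i=1}^N f_ig_i,\qquad \|\bff\|_{L^2}=\langle\bff,\bff\rangle^{1/2}.
\]
The vector of ones is $\one$, and $\one_\Lambda$ is the indicator vector of an index set $\Lambda$.

\subsection{Set-up of the recovery problem}\label{ssec:setup}

Let $\hF$ be a real matrix with $N$ rows and nonzero columns $\hF[1],\dots,\hF[m]$. In IDENT, these columns approximate features such as $u$, $uu_x$ and $u_{xx}$, and $\hb$ approximates $u_t$. As in the proof in \cite{KLL}, no structure of $\hF$ is used. The true coefficient vector $\ba$ satisfies
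\[
\hb=\hF\ba+\be,\qquad \|\be\|_{L^2}\le\varepsilon .
\]
With $\hF_\infty[j]=\hF[j]/\|\hF[j]\|_\infty$, the Lasso step is
\begin{equation}\label{E:lasso}
\min_{\bz}\ \frac12\|\hb-\hF_\infty\bz\|_2^2+\lambda\|\bz\|_1 .\tag{Lasso}
\end{equation}
The mutual coherence and the weights are
\[
\mu=\max_{j\ne l}\frac{|\langle\hF[j],\hF[l]\rangle|}{\|\hF[j]\|_{L^2}\|\hF[l]\|_{L^2}},
\qquad w_j=\frac{\|\hF[j]\|_\infty}{\|\hF[j]\|_{L^2}},
\]
and $w_{\min},w_{\max}$ are the smallest and largest $w_j$. For an integer $s\ge1$, define
\begin{equation}\label{E:kD}
\kappa=1-\mu(s-1),\qquad D=w_{\min}\kappa-w_{\max}\mu s .
\end{equation}
(If $s=0$, Step 1 of Appendix \ref{A:proof} still applies and shows that the solution is zero.) We measure the error of a Lasso solution $\ha$, and the strength of the weakest true term, by
\[
E=\max_j\|\hF[j]\|_{L^2}\left|\frac{\widehat a_j}{\|\hF[j]\|_\infty}-a_j\right|,
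\qquad
S=\min_{j:\,a_j\ne0}\|\hF[j]\|_{L^2}|a_j| .
\]
In \cite{KLL}, the symbol $\varepsilon^+$ stands for a number which exceeds $\varepsilon$ and tends to it. Here $\varepsilon^+$ is any positive number with $\varepsilon^+\ge\varepsilon$. This covers that convention, and also the endpoint $\varepsilon^+=\varepsilon>0$.

\subsection{The recovery theorem, and the Noise-to-Signal Ratio (NSR)}\label{ssec:thm}

\begin{theorem}\label{T:main}
Assume that $\ba$ has at most $s$ nonzero entries, that $\mu(s-1)<1$, and that
\begin{equation}\label{E:hyp}
\frac{\mu s}{1-\mu(s-1)}<\frac{w_{\min}}{w_{\max}} ;
\end{equation}
in other words, $\kappa>0$ and $D>0$. Set
\begin{equation}\label{E:lambda}
\lambda=\frac{\kappa}{D}\cdot\frac{\varepsilon^+}{\Delta x\Delta t},
\qquad
B=\frac{w_{\max}}{D}\,\varepsilon^++\frac{\varepsilon}{\kappa}.
\end{equation}
Then \eqref{E:lasso} has a unique minimizer $\ha$, and
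\begin{enumerate}
\item[1)] $\supp(\ha)\subseteq\supp(\ba)$;
\item[2)] $E\le B$;
\item[3)] if $S>B$, then $\supp(\ha)=\supp(\ba)$.
\end{enumerate}
\end{theorem}

The hypotheses, the value of $\lambda$ and part 1) are exactly those of \cite[Theorem 1]{KLL}. Parts 2) and 3) are printed there with
\begin{equation}\label{E:printed}
\BK=\frac{w_{\max}+\varepsilon/\sqrt{\Delta t\Delta x}}{D}\,\varepsilon
\end{equation}
in place of $B$. We do not prove them with $\BK$ at all noise levels, because for a general feature matrix they are false in that form. The cause is one inequality in \cite[Appendix A]{KLL}, where the balancing parameter $\gamma$ multiplies both the penalty term and the noise term: $\gamma(w_{\max}+\|\be\|_2)$ should read $\gamma w_{\max}+\|\be\|_2$. With this repair, the calculation there leads to $B$. Since $D\le\kappa w_{\min}$, a simple valid form of \eqref{E:printed} is obtained by replacing $\varepsilon/\sqrt{\Delta t\Delta x}$ with $w_{\min}$. Section \ref{sec:sharp} determines when \eqref{E:printed} itself is valid.

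The correction agrees with the definition ${\rm NSR}=\|\be\|_{L^2}/S$ proposed in \cite{KLL}. For $\varepsilon^+=\varepsilon=\|\be\|_{L^2}>0$, the condition in part 3) becomes
\[
{\rm NSR}<\left(\frac{w_{\max}}{D}+\frac1\kappa\right)^{-1},
\]
so it depends on the noise only through this ratio.

\subsection{The idea of the proof, and earlier arguments}\label{ssec:idea}

Normalize the columns in $L^2$, and let $\bv$ collect the coefficients that a minimizer assigns to wrong terms. Replace the contribution of $\bv$ by its projection onto the span of the true columns. Two things happen:
\begin{enumerate}
\item The fitting term rises by at most $\varepsilon\|\bv\|_1$, because the discarded component is orthogonal to the true signal and can only have been fitting noise.
\item The penalty falls by at least $\varepsilon^+\|\bv\|_1$, because incoherence makes the coefficients of the projection small.
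\end{enumerate}
This forces $\bv=\mathbf0$. The estimate that controls the coefficients of the projection then also gives the error bound.

The proofs in \cite{Fuchs,Tropp06,Wainwright,KLL} construct a candidate on the true support, describe it through a sign vector or subgradient and an inverse Gram matrix, check the remaining columns, and then transfer optimality to the full problem. The transfer needs care, as the corrigendum \cite{Tropp09} shows. To reach Theorem \ref{T:main}, this route also uses coherence bounds for the inverse Gram matrix and for the exact recovery coefficient, which \cite{KLL} takes from earlier work. Our argument has no candidate to construct or certify, and Lemma \ref{L:diag} replaces both bounds.

The two closest arguments are \cite{Tropp04} and \cite{GB}. The basis pursuit proof in \cite{Tropp04} is our comparison in the case where the projection discards nothing. In \cite[Lemmas 6.1 and 6.2]{GB}, stated for the noiseless Lasso, the discarded component appears through a Schur complement, after block elimination in the subgradient equations. Comparing two values of the energy makes both the equations and the elimination unnecessary. Lemma \ref{L:diag} is the classical diagonal dominance estimate \cite{Varah}. An error bound with separate penalty and noise terms is known for equal weights; see \cite{Tropp06} and \cite[Theorem 1]{BEE}. Our contribution to Theorem \ref{T:main} is the shorter route.

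\section{Optimal constant, small noise and the choice of dictionary}\label{sec:sharp}

This section relates Theorem \ref{T:main} to the printed statement. We give the optimal constant in subsection \ref{ssec:opt}, an example with exact PDE data in subsection \ref{ssec:ex}, and a restriction on the dictionary in subsection \ref{ssec:dict}.

\subsection{The optimal error bound}\label{ssec:opt}

Define
\[
\rho=\sqrt{\frac{\kappa+\mu}{(1+\mu)\kappa}},\qquad
B_*=\frac{w_{\max}}{D}\,\varepsilon^++\rho\,\varepsilon .
\]
Since $0<\kappa\le1$, we have $1\le\rho\le\kappa^{-1/2}$ and $B_*\le B$. Note also that $D>0$ implies $1-\mu s=\kappa-\mu>0$.

\begin{theorem}\label{T:sharp}
\begin{enumerate}
\item[1)] Theorem \ref{T:main} holds with $B_*$ in place of $B$.
\item[2)] Let $s\ge1$, $\mu\ge0$ and $0<w_{\min}\le w_{\max}$ satisfy $D>0$, and let $0<h\le(1-\mu s)/w_{\max}^2$. For any $\varepsilon\ge0$ and positive $\varepsilon^+\ge\varepsilon$, there are $\hF$, $\ba$ and $\be$ with these parameters such that $E=S=B_*$ and $\supp(\ha)\ne\supp(\ba)$.
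\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{A:sharp}. At $\varepsilon^+=\varepsilon$,
\[
\BK-B_*=\frac{\varepsilon}{D}\left(\frac{\varepsilon}{\sqrt h}-\rho D\right),
\]
which settles the status of the printed constant:
\begin{description}
\item[Above the threshold.] If $\varepsilon\ge\rho D\sqrt h$, then $B_*\le\BK$ at $\varepsilon^+=\varepsilon$. All three parts of \cite[Theorem 1]{KLL} hold as printed, at $\varepsilon^+=\varepsilon$ and in the limit $\varepsilon^+\downarrow\varepsilon$. They also hold in this limit when $\varepsilon=0$.
\item[Below the threshold.] If $0<\varepsilon<\rho D\sqrt h$, then $\BK<B_*$ for every $\varepsilon^+\ge\varepsilon$. Whenever $h\le(1-\mu s)/w_{\max}^2$, the examples of Theorem \ref{T:sharp} violate both 2) and 3) as printed.
\end{description}

\subsection{An example with exact PDE data}\label{ssec:ex}

The printed error bound can fail even when the only error comes from the time difference. Take
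\[
u(x,t)=\exp(t)\sin2\pi x,\qquad\text{which solves } u_t=u,\quad u(0,t)=u(1,t)=0 .
\]
Sample it at $(i/n,k/n)$, $1\le i,k\le n$, with $n\ge4$. Use the dictionary $\{1,u\}$, so that $\ba=(0,1)^T$ and $s=1$. The two columns are orthogonal, and
\[
\mu=0,\qquad \kappa=D=w_{\min}=w_1=1,\qquad w_{\max}=w_2,\qquad \sqrt h=1/n .
\]
Put $A=\|\hF[2]\|_{L^2}$. Then $1/\sqrt2\le A<2$ and $w_{\max}A=\|\hF[2]\|_\infty<3$. The backward difference in time gives $\hb=\theta\hF[2]$, where $\theta=n(1-\exp(-1/n))$ and $0<1-\theta\le1/(2n)$. Let $\varepsilon=\|\be\|_{L^2}=(1-\theta)A$. Then
\[
0<n\varepsilon<1,\qquad \varepsilon+w_{\max}\varepsilon<\frac5{2n}<A .
\]
For orthogonal columns, Lasso is soft thresholding. Hence, for every $\varepsilon^+\ge\varepsilon$,
\[
E=\min\{A,\ \varepsilon+w_{\max}\varepsilon^+\}\ \ge\ \varepsilon+w_{\max}\varepsilon\ >\ n\varepsilon^2+w_{\max}\varepsilon=\BK .
\]

\subsection{Dictionaries containing a constant and a square}\label{ssec:dict}

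Theorem 1 of \cite{KLL} is introduced for a particular ten-term dictionary, which includes $1$ and $u^2$. If it is read as a statement about that dictionary only, it is true for a trivial reason.

\begin{proposition}\label{P:vacuous}
If $\one$ is a column of $\hF$ and another column $\bff$ is nonnegative, then $D\le0$ for every $s\ge1$. Thus the hypotheses of Theorem \ref{T:main} are not satisfied.
\end{proposition}

\begin{proof}
Nonnegativity gives $\|\bff\|_{L^2}^2\le\|\bff\|_\infty\langle\one,\bff\rangle$. Comparing the weights of the two columns,
\[
\frac{w_{\min}}{w_{\max}}\le\frac{\|\bff\|_{L^2}}{\|\one\|_{L^2}\|\bff\|_\infty}
\le\frac{\langle\one,\bff\rangle}{\|\one\|_{L^2}\|\bff\|_{L^2}}\le\mu .
\]
Since $\kappa\le1\le s$, we obtain $D\le w_{\min}-w_{\max}\mu\le0$.
\end{proof}

For this reason we have treated an arbitrary feature matrix. The proof in Appendix \ref{A:proof} also uses less than \eqref{E:hyp}. If $\Lambda=\supp(\ba)$ is a nonempty proper subset of the indices, it remains valid word for word with
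\[
\max_{j\in\Lambda,\ l\ne j}\frac{|\langle\hF[j],\hF[l]\rangle|}{\|\hF[j]\|_{L^2}\|\hF[l]\|_{L^2}},
\qquad \max_{j\in\Lambda}w_j,\qquad \min_{j\notin\Lambda}w_j
\]
in place of $\mu$, $w_{\max}$ and $w_{\min}$. In this form, the correlation between two inactive terms, such as $1$ and $u^2$ in Burgers' equation, plays no role.

\section{Concluding remarks}\label{sec:end}

We proved the Lasso guarantee for IDENT by comparing a minimizer with its projection onto the true features. The support inclusion holds under the original hypotheses and with the original balancing parameter. The error bound and the condition for exact recovery hold with the constant $B$ in \eqref{E:lambda}. This can be lowered to $B_*$, and no further in general. The constant printed in \cite{KLL} follows when $\varepsilon\ge\rho D\sqrt{\Delta x\Delta t}$, and it has to be corrected for smaller positive noise.

\begin{appendices}

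\section{A comparison proof for Lasso with a weighted $L^1$ norm}\label{A:proof}

Let $\phi_1,\dots,\phi_m$ be unit vectors in a real inner product space with norm $\|\cdot\|$, such that $|\langle\phi_j,\phi_l\rangle|\le\mu$ for $j\ne l$. Write $\Phi\by=\sum_jy_j\phi_j$. Suppose that
\[
\bb=\Phi\by^0+\be,\qquad\|\be\|\le\varepsilon,\qquad \Lambda=\supp(\by^0),\qquad|\Lambda|\le s .
\]
Let $0<w_{\min}\le w_j\le w_{\max}$, and assume that $\kappa$ and $D$ in \eqref{E:kD} are positive. Consider the energy
\[
J(\by)=\frac12\|\bb-\Phi\by\|^2+\gamma\sum_jw_j|y_j|,\qquad \gamma=\frac{\kappa\,\varepsilon^+}{D}.
\]
It is continuous and coercive, so it has a minimizer.

\begin{lemma}\label{L:diag}
Let $M\ge0$. If $\supp(\bc)\subseteq\Lambda$ and $|\langle\phi_j,\Phi\bc\rangle|\le M$ for all $j\in\Lambda$, then $\|\bc\|_\infty\le M/\kappa$.
\end{lemma}

\begin{proof}
We may assume $\bc\ne\mathbf0$. At an index $j$ where $|c_j|$ is largest,
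\[
M\ge|\langle\phi_j,\Phi\bc\rangle|\ge|c_j|-\mu(s-1)|c_j|=\kappa\|\bc\|_\infty .\qedhere
\]
\end{proof}

\begin{proposition}\label{P:main}
The minimizer $\by$ of $J$ is unique, is supported in $\Lambda$, and satisfies
\[
\|\by-\by^0\|_\infty\le(\gamma w_{\max}+\varepsilon)/\kappa .
\]
\end{proposition}

\begin{proof}
Let $\by$ be any minimizer, and let $\br=\bb-\Phi\by$.

\smallskip
\textbf{Step 1: the support.} Let $\bv$ agree with $\by$ outside $\Lambda$ and vanish on $\Lambda$. Project $\Phi\bv$ orthogonally onto the span of $\{\phi_j\}_{j\in\Lambda}$:
\[
\Phi\bv=\Phi\bc+\bq,\qquad\supp(\bc)\subseteq\Lambda,\qquad \bq\perp\phi_j\ \text{ for } j\in\Lambda .
\]
Then $\|\bq\|\le\|\Phi\bv\|\le\|\bv\|_1$. For $j\in\Lambda$ we have $|\langle\phi_j,\Phi\bc\rangle|=|\langle\phi_j,\Phi\bv\rangle|\le\mu\|\bv\|_1$, so Lemma \ref{L:diag} gives $\|\bc\|_1\le s\mu\|\bv\|_1/\kappa$.

Compare $\by$ with $\by'=\by-\bv+\bc$, which is supported in $\Lambda$. Its residual $\br'=\be+\Phi(\by^0-\by')$ satisfies $\br=\br'-\bq$ and $\langle\br',\bq\rangle=\langle\be,\bq\rangle$. Therefore
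\begin{align*}
0\ \ge\ J(\by)-J(\by')
&\ge\tfrac12\|\bq\|^2-\langle\be,\bq\rangle+\gamma\big(w_{\min}\|\bv\|_1-w_{\max}\|\bc\|_1\big)\\
&\ge\tfrac12\|\bq\|^2+\big(\varepsilon^+\|\bv\|_1-\varepsilon\|\bq\|\big),
\end{align*}
where we used $\gamma(w_{\min}-w_{\max}s\mu/\kappa)=\gamma D/\kappa=\varepsilon^+$. The last bracket is nonnegative. Hence $\bq=\mathbf0$, and then $\bv=\mathbf0$ because $\varepsilon^+>0$.

\smallskip
\textbf{Step 2: the error.} Adding $\delta$ to $y_j$ changes $J$ by at most $-\delta\langle\phi_j,\br\rangle+\delta^2/2+\gamma w_j|\delta|$. This must be nonnegative for small $\delta$ of either sign, so
\begin{equation}\label{E:res}
|\langle\phi_j,\br\rangle|\le\gamma w_{\max}\qquad\text{for } j\in\Lambda .
\end{equation}
The vector $\by-\by^0$ is supported in $\Lambda$, and $\Phi(\by-\by^0)=\be-\br$. Lemma \ref{L:diag} with $M=\gamma w_{\max}+\varepsilon$ gives the bound.

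\smallskip
Finally, Lemma \ref{L:diag} with $M=0$ shows that $\{\phi_j\}_{j\in\Lambda}$ is linearly independent. Thus $J$ is strictly convex on the vectors supported in $\Lambda$, and the minimizer is unique.
\end{proof}

Theorem \ref{T:main} follows by a change of variables.

\begin{proof}[Proof of Theorem \ref{T:main}]
Use the $L^2$ inner product, and set
\[
\phi_j=\frac{\hF[j]}{\|\hF[j]\|_{L^2}},\qquad y_j=\frac{z_j}{w_j},\qquad y^0_j=\|\hF[j]\|_{L^2}\,a_j,\qquad\bb=\hb .
\]
Then $\hF_\infty\bz=\Phi\by$, $\hF\ba=\Phi\by^0$ and $h\lambda=\gamma$, so $h$ times the energy in \eqref{E:lasso} is $J(\by)$. Moreover, $E=\|\by-\by^0\|_\infty$ at the minimizer, and $B=(\gamma w_{\max}+\varepsilon)/\kappa$. Proposition \ref{P:main} gives uniqueness, 1) and 2). If $S>B$, then $|y_j|\ge|y^0_j|-B>0$ for every $j\in\Lambda$, which gives 3).
\end{proof}

\section{Optimality of the error bound}\label{A:sharp}

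We keep the notations of Appendix \ref{A:proof}. The $s\times s$ matrix $G=(1+\mu)I-\mu\one\one^T$ satisfies $G\one=\kappa\one$, and any other eigenvalue equals $1+\mu$. It is therefore positive definite, and
\[
G^{-1}=\frac1{1+\mu}\Big(I+\frac\mu\kappa\one\one^T\Big),\qquad (G^{-1})_{jj}=\rho^2 .
\]

\begin{lemma}\label{L:rho}
If $\supp(\bp)\subseteq\Lambda$, then $\|\bp\|_\infty\le\rho\|\Phi\bp\|$.
\end{lemma}

\begin{proof}
Let $\bg\in\mathbb{R}^s$ list the numbers $|p_j|$, $j\in\Lambda$, padded with zeros. Then
\[
\|\Phi\bp\|^2\ge\sum_jg_j^2-\mu\sum_{j\ne l}g_jg_l=\bg^TG\bg .
\]
The Cauchy--Schwarz inequality for the inner product defined by $G$ gives $g_j^2\le(G^{-1})_{jj}\,\bg^TG\bg$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
1) Let $\Phi\bp$, with $\supp(\bp)\subseteq\Lambda$, be the orthogonal projection of $\be$ onto the span of $\{\phi_j\}_{j\in\Lambda}$. By Lemma \ref{L:rho}, $\|\bp\|_\infty\le\rho\varepsilon$. For $j\in\Lambda$, we have $\langle\phi_j,\Phi(\by-\by^0-\bp)\rangle=-\langle\phi_j,\br\rangle$. By \eqref{E:res} and Lemma \ref{L:diag},
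\[
\|\by-\by^0-\bp\|_\infty\le\gamma w_{\max}/\kappa=w_{\max}\varepsilon^+/D .
\]
Adding the two bounds gives $E\le B_*$. Exact recovery for $S>B_*$ follows as before.

\smallskip
2) We first construct the matrix. Consider the matrices of order $s+1$
\[
\widetilde G=(1+\mu)I-\mu\one\one^T,\qquad W={\rm diag}(w_{\max},\dots,w_{\max},w_{\min}).
\]
The smallest eigenvalue of $\widetilde G$ is $1-\mu s\ge hw_{\max}^2$, so $\widetilde G-hW^2=R^TR$ for some square matrix $R$. Form $\hF$ by stacking $W$ on top of $K$ copies of $R/\sqrt{Kh}$. Then $h\hF^T\hF=\widetilde G$, so the columns have unit $L^2$ norm and coherence $\mu$. For large $K$ we also have $\|\hF[j]\|_\infty=W_{jj}$. Thus $\Phi=\hF$ has the required parameters.

Let $\Lambda=\{1,\dots,s\}$, whose Gram matrix is $G$. Let $\bp$ be $-\varepsilon/\rho$ times the first column of $G^{-1}$, extended by a zero, and set
\[
\be=\Phi\bp,\qquad\ba=\by^0=B_*\one_\Lambda,\qquad\by=\rho\varepsilon\one_\Lambda+\bp .
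\]
Then $\|\be\|=\varepsilon$, $p_1=-\rho\varepsilon$, and $\|\bp\|_\infty\le\rho\varepsilon$ by Lemma \ref{L:rho}. Hence $\by$ is nonnegative and $y_1=0$. Its residual is $\br=(w_{\max}\varepsilon^+/D)\,\Phi\one_\Lambda$, and $G\one=\kappa\one$ gives $\langle\phi_j,\br\rangle=\gamma w_{\max}$ for $j\in\Lambda$. On the vectors $\boldsymbol{\xi}$ supported in $\Lambda$, the point $\by$ is therefore stationary for the convex quadratic
\[
Q(\boldsymbol{\xi})=\frac12\|\bb-\Phi\boldsymbol{\xi}\|^2+\gamma w_{\max}\sum_{j\in\Lambda}\xi_j .
\]
Since $Q\le J$ and $Q(\by)=J(\by)$, the vector $\by$ minimizes $J$ among these vectors. By Proposition \ref{P:main}, it is the global minimizer. As $y_1=0$ and $y^0_1=B_*>0$, the first term is missed, and part 1) gives $E=S=B_*$.
\end{proof}

\end{appendices}

\end{document}
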